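# The Minimax Constant for the In-Sample Error of Clusterwise Regression with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Baardman, Levin, Perakis and Singhvi describe the sales of $n$ past products by $\ell$ linear regressions on $m$ features, with hidden cluster assignments. We ask how accurately the expected sales of these products can be estimated when the assignments are arbitrary and the noise is Gaussian with known variance.

**Academic / Practical Relevance:** Their main guarantee says that the error vanishes at the LASSO rate, provided that restarts solve an NP-hard problem. We show that this is false already for two clusters, for every estimator, and we replace it by an optimal guarantee.

**Methodology:** We compare each product with a scalar minimax problem. The comparison rests on a Gauss quadrature inequality and on a Lipschitz property of least favorable priors.

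**Results:** Normalize the noise variance to one. Fix $\ell$ and a bound $B$ on the 1-norm of each coefficient vector, and let the features lie in $[-1,1]$. An algorithm that is polynomial in $n$ and $m$ has error at most $r_\ell+O(\sqrt{\log(2m/\delta)/n})$ with probability $1-\delta$. Here $r_\ell<1$ is the largest Bayes risk of an $\ell$-point prior for a normal mean. If $B$ and $n$ are large enough and $n\le m\le e^n$, both the constant $r_\ell$ and the order $\sqrt{\log(m)/n}$ are minimax optimal. Two further estimators, which we do not show to be efficient, approach the optimal error of each individual instance.

**Managerial Implications:** When clusters overlap, adding more past products cannot push the worst-case error below an explicit floor. Soft assignments approach that floor.

**Key words:** Clusterwise Regression, Minimax Risk, Compound Decisions, Least Favorable Priors, LASSO

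## 1. Introduction

A firm has no sales history for a product it is about to launch, so it learns from earlier launches. Baardman et al. (2017) formalize this with the model

$$
y_i=\theta_i+\epsilon_i,\qquad \theta_i=\sum_{k=1}^{\ell}z^*_{ik}\,x_i^\top\beta^*_k,\qquad i=1,\dots,n. \tag{1}
$$

The feature matrix $X\in\mathbb R^{n\times m}$ is deterministic, with rows $x_i$ and columns $X_j$. The unknown binary matrix $Z^*=(z^*_{ik})$ is also deterministic and places each product in one cluster. The $\epsilon_i$ are independent $N(0,\sigma^2)$. As in their analysis, $\sigma$ is known, and we rescale $y$ and $\beta^*$ so that $\sigma=1$. Their criterion is the in-sample error

$$
\mathcal E(\hat\theta)=\frac1n\|\hat\theta-\theta\|_2^2 .
$$

Their strongest guarantee, Theorem 2 of their paper, concerns the restarted cluster-while-estimate algorithm. It asserts that if $\|X_j\|_2^2\le\rho$ for all $j$, then with probability at least $(1-\delta)\zeta$,

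$$
\mathcal E\le \frac{8\|\beta^*\|_1}{n}\sqrt{2\rho\log(2m\ell/\delta)} . \tag{2}
$$

Here $\zeta$ is the unquantified probability that the restarts find the global optimum of an NP-hard problem.

Inequality (2) cannot be sharpened literally, because it is false (Section 2). It omits a term caused by uncertainty about each product's cluster. We determine that term exactly. For bounded problems with fixed $\ell$, we then attain it in polynomial time, with a remainder of the LASSO order and with no factor $\zeta$.

### 1.1. Contributions

None of our upper bounds assumes separated clusters, a minimum cluster size, random features or an eigenvalue condition.

- **The unavoidable error:** For every $X$ and $\beta^*$, we identify the smallest expected error $\bar r$ that can be guaranteed over all assignments when $\beta^*$ is known. Its largest value is $r_\ell$ (Section 2).

- **An optimal polynomial-time guarantee:** For fixed $\ell$ and $B$, with $|x_{ij}|\le1$ and $\|\beta_k^*\|_1\le B$, a deterministic one-pass algorithm has error at most $r_\ell+C\sqrt{\log(2m/\delta)/n}$ with probability $1-\delta$. For large enough $B$ and $n$, and $n\le m\le e^n$, the minimax error is
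$$r_\ell+\Theta\big(\sqrt{\log(m)/n}\big).$$
These are Theorems 1 and 2 in Section 3.

- **A corrected LASSO bound:** If features and cluster forecasts are bounded, a penalized estimator with soft assignments has error at most $\bar r+C\|\beta^*\|_1\sqrt{\log(2m)/n}+C\sqrt{\log(2/\delta)/n}$ with probability $1-\delta$. The constant depends on $\ell$ and on the bound for the forecasts (Section 4).

- **General designs:** Assume only $\|X_j\|_2^2\le\rho$ and a known bound on $\|\beta^*\|_1$. Then $\bar r$ is approached in expectation, at a slower rate and with absolute constants, whenever the corresponding rate in (2) tends to zero (Section 5).

### 1.2. Literature Review

Three lines of earlier work bear on these results.

The first concerns mixed linear regression. Städler et al. (2010), Meynet (2013) and Nguyen et al. (2020) prove LASSO oracle inequalities for mixture densities in Kullback–Leibler loss. Chen et al. (2014) estimate two coefficient vectors from random features. Ghosh et al. (2022) study the error of the best entry in a list of predictions. Cao et al. (2027) learn the joint distribution under Gaussian features, in time that is also polynomial in the number of components. These losses all differ from $\mathcal E$.

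For $\mathcal E$ itself, the closest general theory is that of structured linear models (Gao et al. 2020). It charges the logarithm of the number of assignments, which contributes $C\log\ell$ to the error, whereas $\hat\theta=y$ already has expected error one. We know of no earlier result that identifies the optimal constant.

The second line is compound decision theory (Robbins 1951, Jiang and Zhang 2009). Choosing a rule by minimizing the unbiased risk estimate of Stein (1981) is well established (Xie et al. 2012). Ghosh et al. (2025) treat side information and give Rademacher complexity bounds for this approach. Section 4 follows their general scheme, and its new ingredients are the family of rules and Lemma 3. Proposition 1 is the standard product-prior argument, as in Donoho et al. (1990).

The third line supplies our algorithmic tools. Removing assignments by multiplying linear equations is the idea of generalized principal component analysis (Vidal et al. 2005). Hermite moments, quadrature and interpolation are used for mixtures by Lindsay (1989) and Wu and Yang (2020). Our sequential procedure is a form of approachability (Blackwell 1956), and its multiplier $1+u+u^2/2$ comes from Catoni (2012). Montiel Olea and Zubova (2026) approximate least favorable priors by mirror ascent, much as our inner loop does.

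## 2. Motivation: The Error That No Method Avoids

We begin with a single observation $t+\epsilon$, where $\epsilon$ has the standard normal density $\phi$. A rule $d$ has risk $R(d,t)=\mathbb E(d(t+\epsilon)-t)^2$.

For a compactly supported prior $G$, let $p_G=G*\phi$ be the marginal density. The posterior mean is $d_G(y)=y+p_G'(y)/p_G(y)$, and $d_G'$ is the posterior variance. The Bayes risk $b(G)=\inf_d\int R(d,t)\,dG(t)$ is concave in $G$, and

$$
\int R(d,t)\,dG(t)=b(G)+\int(d-d_G)^2p_G . \tag{3}
$$

We use three standard facts.

- If $|d|\le M$, the $j$th derivative of $R(d,t)=\int(d(y)-t)^2\phi(y-t)\,dy$ is bounded on $[-M,M]$ by a constant depending only on $j$ and $M$. We call this *smoothness of the risk*.
- If $d$ and $d'$ are bounded, $S(d,y)=(d(y)-y)^2+2d'(y)-1$ satisfies $\mathbb E\,S(d,t+\epsilon)=R(d,t)$ (Stein 1981).
- The monic Hermite polynomials satisfy $\mathbb EH_j(t+\epsilon)=t^j$.

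For a list $a=(a_1,\dots,a_\ell)\in\mathbb R^\ell$, define

$$
r(a)=\inf_d\max_kR(d,a_k).
$$

Let $G_a$ maximize $b$ over the priors on the entries of $a$, and write $d_a=d_{G_a}$. Then

$$
R(d_a,a_k)\le b(G_a)=r(a)\quad\text{for all }k,\text{ with equality on the support of }G_a. \tag{4}
$$

To verify this classical fact, let $G^s$ put weight $1-s$ on $G_a$ and weight $s$ on $a_k$. Then $b(G_a)\ge b(G^s)\ge(1-s)b(G_a)+sR(d_{G^s},a_k)$. Letting $s\downarrow0$ gives the inequality in (4), and integration against $G_a$ gives the rest.

Conversely, suppose a prior $G$ on the entries of $a$ has $R(d_G,a_k)\le b(G)$ for all $k$. Applying (3) to the prior $G_a$ gives $d_G=d_a$, hence $p_G=p_{G_a}$ and $G=G_a$. In particular, $G_a$ is unique.

The list of cluster forecasts for product $i$ is $A_i(\beta)=(x_i^\top\beta_1,\dots,x_i^\top\beta_\ell)$. Put $A_i^*=A_i(\beta^*)$ and

$$
\bar r=\frac1n\sum_{i=1}^nr(A_i^*),\qquad r_\ell(B)=\sup_{a\in[-B,B]^\ell}r(a),\qquad r_\ell=\sup_{a\in\mathbb R^\ell}r(a).
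$$

**PROPOSITION 1.** *For every $X$ and $\beta^*$, we have $\inf_{\hat\theta}\max_{Z^*}\mathbb E\,\mathcal E(\hat\theta)=\bar r$, where the estimator is allowed to know $\beta^*$.*

**Proof.** By (4), the estimator $\hat\theta_i=d_{A_i^*}(y_i)$ has expected error at most $\bar r$. If the assignments are drawn independently so that $\theta_i\sim G_{A_i^*}$, the Bayes risk is $\bar r$. ∎

This refutes (2). Take $m=1$, $x_i=1$, $\ell=2$ and $\beta^*=(-1,1)$, so that $\bar r=r(-1,1)>0$ (numerically about $0.45$). Clipping an estimator to $[-1,1]$ cannot increase its error and makes the error at most 4. So (2) would give

$$r(-1,1)\le o(1)+4\big(1-(1-\delta)\zeta\big).$$

This fails for small $\delta$ and $\zeta$ near one, and in particular for the exact optimizer.

The gap in the original proof is that its Lemma 1, proved for a fixed $Z$, is applied to an estimate $\hat Z$ that depends on the noise. Their single-run bound, Theorem 1, uses the same step. The leading term derived there, $2m\rho\|\beta^*\|_2^2/n$, is in any case at least twice the error of $\hat\theta=0$.

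**PROPOSITION 2.** *The supremum defining $r_\ell$ is attained. Moreover, $r_1=0$ and $0<r_\ell<1$ for $\ell\ge2$.*

**Proof.** The function $r$ is translation invariant. It is continuous by (4), smoothness of the risk and the inequality $r(\tilde a)\le\max_kR(d_a,\tilde a_k)$.

Take a maximizing sequence of lists along which all differences of entries converge in $[-\infty,\infty]$. Group together the indices whose differences stay bounded. The groups have diameters at most some $D$, and the smallest gap $g$ between groups tends to infinity.

Consider the rule that finds the entry nearest to $y$ and applies the minimax rule of that entry's group. It chooses the correct group if $|\epsilon|<g/2$, and it errs by at most $2|\epsilon|+D$ otherwise. Hence the value of $r$ at the list is at most its largest value at a group, plus $o(1)$. Suitable translates of the groups converge, so one of the limits attains $r_\ell$. We pad it to length $\ell$ by repeating entries.

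For $|t|\le M$, the rule $yM^2/(1+M^2)$ has risk at most $M^2/(1+M^2)$, so $r_\ell<1$. A one-point prior has Bayes risk zero, and a nondegenerate two-point prior has positive Bayes risk. ∎

Fix a maximizer $a^\circ$ and let $B_\ell=\|a^\circ\|_\infty$. Thus $r_\ell(B)=r_\ell$ for $B\ge B_\ell$.

## 3. Test-while-Estimate Algorithm

In this section we assume

$$
|x_{ij}|\le1\quad\text{for all }i,j,\qquad \|\beta_k^*\|_1\le B\quad\text{for all }k. \tag{5}
$$

The positive constants $c$ and $C$ depend only on $\ell$ and $B$, and may change from line to line.

### 3.1. A Polynomial Bound on the Bayes Risk

Let $P_a(t)=\prod_k(t-a_k)$. Whatever the assignments are, $P_{A_i^*}(\theta_i)=0$. The next lemma bounds the Bayes risk of any prior that nearly satisfies such an equation. Its first bound is linear in the violation, which is what yields the LASSO rate.

**LEMMA 1.** *For every prior $G$ on $[-B,B]$ and every $a\in[-B,B]^\ell$,*

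$$
b(G)\le r_\ell(B)+C\int P_a^2\,dG,\qquad b(G)\le r(a)+C\Big(\int P_a^2\,dG\Big)^{1/(2\ell)}.
$$

**Proof.** The first bound is immediate if $G$ is supported on at most $\ell$ points. Otherwise let $Q$ be the monic orthogonal polynomial of degree $\ell$ for $G$. It minimizes the $L^2(G)$ norm among monic polynomials of that degree. Gauss quadrature provides a probability measure $\tilde G$ on the $\ell$ roots of $Q$, all in $[-B,B]$, that has the same moments as $G$ up to order $2\ell-1$.

Let $f=R(d_{\tilde G},\cdot)$. Let $h$ be the polynomial of degree at most $2\ell-1$ that matches $f$ and $f'$ at these roots. The interpolation remainder formula and smoothness of the risk give $|f-h|\le CQ^2$ on $[-B,B]$. Also $\int h\,dG=\int h\,d\tilde G=b(\tilde G)\le r_\ell(B)$. Therefore

$$
b(G)\le\int f\,dG\le r_\ell(B)+C\int Q^2dG\le r_\ell(B)+C\int P_a^2\,dG .
$$

For the second bound, (4) and smoothness give

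$$R(d_a,t)\le r(a)+C\min_k|t-a_k|\le r(a)+C|P_a(t)|^{1/\ell}.$$

Integrate against $G$ and apply Jensen's inequality. ∎

### 3.2. Estimation for Past Products

The algorithm builds a prior for each product in turn. One test checks that the resulting rules perform as well as these priors predict. The other tests check that the priors match the moments of the data.

Let $\mathcal F$ be the set of monomials in $(x,t)\in\mathbb R^{m+1}$ of total degree at most $2\ell$, each taken with both signs. For $f\in\mathcal F$, define $\check f(x,y)$ by replacing $t^j$ with $H_j(y)$. The tests are indexed by $h\in\{0\}\cup\mathcal F$, and their number is $N\le1+2(m+2)^{2\ell}$. Given $\delta\in(0,1)$, set

$$
\Lambda=\log(3N/\delta),\qquad \eta=\sqrt{\Lambda/n},\qquad \psi(u)=1+u+u^2/2>0 .
$$

Start with weights $W_{1h}=1$. For $i=1,\dots,n$:

1. Put $\pi_h=W_{ih}/\sum_{h'}W_{ih'}$ and $q_i(t)=\sum_{f\in\mathcal F}\pi_ff(x_i,t)$.

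2. Without using $y_i$, find a prior $G_i$ on $[-B,B]$ and a rule $d_i$, with $|d_i|\le B$ and $0\le d_i'\le B^2$, such that
$$
\pi_0\big[R(d_i,t)-b(G_i)\big]+\int q_i\,dG_i-q_i(t)\le \frac{C}{\sqrt n}\qquad\text{for all }|t|\le B. \tag{6}
$$

3. Output $\hat\theta_i=d_i(y_i)$. Compute the scores
$$
v_{i0}=S(d_i,y_i)-b(G_i),\qquad v_{if}=\int f(x_i,t)\,dG_i(t)-\check f(x_i,y_i),
$$
and set $W_{i+1,h}=W_{ih}\,\psi(\eta v_{ih})$.

**PROPOSITION 3.** *Step 2 can always be carried out. The algorithm uses at most $C(nm^{2\ell}+n^{O(1)})$ real arithmetic operations and evaluations of elementary functions, where the exponent of $n$ is absolute.*

**Proof.** Let $G^1$ be uniform on a grid of $n+1$ equally spaced points spanning $[-B,B]$. For $s=1,\dots,J$, with $J=\lceil n\log(n+1)\rceil$, put

$$
g_s(t)=\pi_0R(d_{G^s},t)-q_i(t),\qquad G^{s+1}(t)\propto G^s(t)e^{g_s(t)/\sqrt n}.
$$

Since $|g_s|\le C$, the regret bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives, at every grid point $t$,

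$$
\sum_sg_s(t)\le\sum_s\int g_s\,dG^s+\sqrt n\log(n+1)+CJ/\sqrt n .
$$

Here $\int g_s\,dG^s=\pi_0b(G^s)-\int q_i\,dG^s$. Let $G_i$ be the average of the $G^s$, and let $d_i$ be the average of the $d_{G^s}$. Convexity of $R$ in the rule and concavity of $b$ give (6) on the grid. The left side of (6) is $C$-Lipschitz in $t$, so (6) holds on the whole interval.

The only quantities without finite formulas are the integrals $R(d_G,t)$ and their averages $b(G)$. Their integrands are $C$-Lipschitz with Gaussian tails, so Riemann sums of polynomial size compute them to within $1/n$. Such errors change (6) and $v_{i0}$ by $O(1/n)$, which affects only the constants below. Steps 1 and 3 need a further $CN$ operations per product. ∎

**THEOREM 1.** *Under (1) and (5), for every $Z^*$ and $\delta\in(0,1)$, the algorithm satisfies both of the following bounds with probability at least $1-\delta$:*

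$$
\mathcal E(\hat\theta)\le r_\ell(B)+C\sqrt{\frac{\log(2m/\delta)}{n}},\qquad 
\mathcal E(\hat\theta)\le \bar r+C\Big(\frac{\log(2m/\delta)}{n}\Big)^{1/(4\ell)} .
$$

**Proof.** We show that no weight becomes large, deduce that every test is nearly passed, and then apply Lemma 1. Since $\mathcal E\le4B^2$ and $1\le\Lambda\le C\log(2m/\delta)$, we may assume $\eta\le1$.

Let $\mathbb E_i$ denote expectation given $y_1,\dots,y_{i-1}$. We have $\mathbb E_iv_{ih}^2\le C$, and the means $\bar v_{ih}=\mathbb E_iv_{ih}$ are

$$
\bar v_{i0}=R(d_i,\theta_i)-b(G_i),\qquad \bar v_{if}=\int f(x_i,t)\,dG_i(t)-f(x_i,\theta_i).
$$

(Step 1) Inequality (6) at $t=\theta_i$ says that $\sum_h\pi_h\bar v_{ih}\le C/\sqrt n\le C\eta$. Hence

$$
\mathbb E_i\sum_hW_{i+1,h}\le(1+C\eta^2)\sum_hW_{ih}.
$$

The final total weight thus has mean at most $Ne^{C\Lambda}$. By Markov's inequality, with probability at least $1-\delta/3$, we have $\log W_{n+1,h}\le C\Lambda$ for all $h$.

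(Step 2) The identity $\psi(u)\psi(-u)=1+u^4/4$ gives $1/\psi(u)\le\psi(-u)$. Thus $\mathbb E_i[1/\psi(\eta v_{ih})]\le\exp(-\eta\bar v_{ih}+C\eta^2)$, and iterating yields

$$
\mathbb E\Big[W_{n+1,h}^{-1}\exp\Big(\eta\sum_i\bar v_{ih}-C\Lambda\Big)\Big]\le1 .
$$

With probability at least $1-\delta/3$, the quantity in brackets is at most $e^\Lambda$ for all $N$ tests. Combining this with Step 1,

$$
\frac1n\sum_i\bar v_{ih}\le \frac{C\Lambda}{n\eta}=C\eta\qquad\text{for all }h. \tag{7}
$$

(Step 3) Expand $\prod_k(t-x^\top\beta_k^*)^2=\sum_{f\in\mathcal F}c_ff(x,t)$, where $c_f\ge0$ and $\sum_fc_f\le(1+B)^{2\ell}$. This polynomial vanishes at every $(x_i,\theta_i)$. So (7) gives

$$
\frac1n\sum_i\int P_{A_i^*}^2\,dG_i=\sum_fc_f\,\frac1n\sum_i\bar v_{if}\le C\eta .
$$

By Lemma 1 and Jensen's inequality,

$$
\frac1n\sum_ib(G_i)\le\min\big\{r_\ell(B)+C\eta,\ \bar r+C\eta^{1/(2\ell)}\big\}.
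$$

(Step 4) The losses $(\hat\theta_i-\theta_i)^2$ lie in $[0,4B^2]$ and have conditional means $R(d_i,\theta_i)$. By the Azuma–Hoeffding inequality, $\mathcal E\le n^{-1}\sum_iR(d_i,\theta_i)+C\eta$ with probability at least $1-\delta/3$. Inequality (7) with $h=0$ bounds this by $n^{-1}\sum_ib(G_i)+C\eta$, and Step 3 completes the proof. ∎

### 3.3. Optimality

Define the minimax error

$$
\mathcal R_{n,m}=\sup_X\ \inf_{\hat\theta}\ \sup_{Z^*,\beta^*}\mathbb E\,\mathcal E(\hat\theta),
$$

where $X$ and $\beta^*$ satisfy (5). The estimator is not restricted computationally.

**THEOREM 2.** *Fix $\ell$ and $B$.*

*(i) If $n\to\infty$ and $\log m=o(n)$, then $\mathcal R_{n,m}\to r_\ell(B)$.*

*(ii) If $B>B_\ell$, $n$ is sufficiently large and $n\le m\le e^n$, then*

$$
r_\ell+c\sqrt{\frac{\log m}{n}}\le\mathcal R_{n,m}\le r_\ell+C\sqrt{\frac{\log m}{n}} .
$$

**Proof.** Both upper bounds follow from Theorem 1 with $\delta=1/n$. The lower bound in (i) follows from Proposition 1, with a column of ones and coefficient vectors supported on that column. For (ii), we add an unknown common slope to the hardest list and show that the two sources of error add.

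(Step 1) Put

$$
\kappa=\min\{1,B-B_\ell\},\qquad s=\big\lceil4\sqrt{n/\log m}\big\rceil,\qquad p=\lfloor(m-1)/s\rfloor,\qquad h=\kappa/s .
$$

Then $s\le5\sqrt{n/\log m}$, and $p\ge\max\{16,m^{1/4}\}$ for large $n$. Consequently $nh^2\le\frac1{16}\log m\le\frac14\log p$.

Let $x_i=(1,w_i)$, where the entries of the $w_i$ are independent uniform signs. Choose $s$ disjoint blocks of $p$ coordinates. Let $\gamma$ equal $h$ at one uniformly chosen coordinate of each block, independently across blocks, and zero elsewhere. The vectors $\beta_k^*=(a_k^\circ,\gamma)$ satisfy (5).

Draw the assignments independently of each other and of $(X,\gamma)$, so that $\theta_i=\alpha_i+u_i$ with $\alpha_i\sim G_{a^\circ}$ and $u_i=w_i^\top\gamma\in[-1,1]$. It suffices to bound the Bayes risk, averaged over $X$, from below.

(Step 2) Let $\mathcal D_i=(X,(y_j)_{j\ne i})$ and $F(y,u)=u+d_{a^\circ}(y-u)$. The conditional mean of $\theta_i$ given $(\mathcal D_i,y_i,u_i)$ is $F(y_i,u_i)$. Hence, for any estimator,

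$$
\mathbb E(\hat\theta_i-\theta_i)^2=r_\ell+\mathbb E\big(\hat\theta_i-F(y_i,u_i)\big)^2 .
$$

The posterior variance $d'_{a^\circ}(y)$ tends to zero as $y\to\infty$. So there is a $y_0$ such that $\partial_uF(y,u)\ge1/2$ and $p_{G_{a^\circ}}(y-u)\ge c$ whenever $y\in[y_0,y_0+1]$ and $|u|\le1$.

Given $\mathcal D_i$, the pair $(u_i,y_i)$ has law $\nu(du)\,p_{G_{a^\circ}}(y-u)\,dy$ for some $\nu$, and $\hat\theta_i$ is a function of $y_i$ alone. Restricting the integral to $[y_0,y_0+1]$ gives

$$
\mathbb E\big[(\hat\theta_i-F(y_i,u_i))^2\mid\mathcal D_i\big]\ge c\int_{y_0}^{y_0+1}\operatorname{Var}_\nu F(y,\cdot)\,dy\ge\frac c4\operatorname{Var}(u_i\mid\mathcal D_i).
$$

(Step 3) The row $w_i$ is isotropic and independent of $\gamma$ and of the other observations. Therefore

$$\mathbb E\operatorname{Var}(u_i\mid\mathcal D_i)=\mathbb E\|\gamma-\mathbb E[\gamma\mid\mathcal D_i]\|_2^2.$$

Fix one block, and reveal the other blocks and all the $\alpha_j$. This can only decrease the Bayes risk for that block. There remain $p$ equally likely hypotheses, with pairwise Kullback–Leibler divergence $(n-1)h^2$. By Fano's inequality, every test errs with probability at least $1-(nh^2+\log2)/\log p\ge1/2$.

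The hypotheses are $\sqrt2h$ apart, so the block contributes at least $h^2/4$ to the squared error. The $s$ blocks together contribute at least $\kappa^2/(4s)\ge c\sqrt{\log(m)/n}$. ∎

## 4. Application of Regularized Linear Regression

The algorithm above returns fitted values but no coefficients, and its rate relative to $\bar r$ is slower than its rate relative to $r_\ell(B)$. We now remove both limitations, at the price of a nonconvex optimization.

Assume $|x_{ij}|\le1$ and

$$\beta^*\in\mathcal B=\{\beta:\ |x_i^\top\beta_k|\le M\text{ for all }i,k\}.$$

No bound on $\|\beta^*\|_1$ need be known. In this section, constants depend only on $\ell$ and $M$. Define

$$
\hat\beta\in\arg\min_{\beta\in\mathcal B}\ \sum_{i=1}^nS\big(d_{A_i(\beta)},y_i\big)+\lambda\|\beta\|_1,\qquad \hat\theta_i=d_{A_i(\hat\beta)}(y_i). \tag{8}
$$

Thus $\hat\theta_i=\sum_k\hat z_{ik}x_i^\top\hat\beta_k$, where the soft assignments $\hat z_{ik}$ are posterior probabilities under $G_{A_i(\hat\beta)}$. The two lemmas below imply that the objective is continuous, so the minimum exists for $\lambda>0$.

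For priors $G,\tilde G$ with at most $\ell$ atoms each, all in $[-M,M]$, let

$$
\Delta(G,\tilde G)=\max_{1\le j\le2\ell-1}\Big|\int t^j\,d(G-\tilde G)\Big| .
$$

**LEMMA 2.** *With $\Delta=\Delta(G,\tilde G)$, the following hold.*

*(a) For smooth $f$, $\ \big|\int f\,d(G-\tilde G)\big|\le C\Delta\max_{j\le2\ell-1}\sup_{[-M,M]}|f^{(j)}|$.*

*(b) For all $y$, $\ |d_G(y)-d_{\tilde G}(y)|+|d'_G(y)-d'_{\tilde G}(y)|\le Ce^{C|y|}\Delta$.*

*(c) $\ \Delta^2\le C\int(d_G-d_{\tilde G})^2p_G$.*

**Proof.** (a) Replace $f$ by its interpolating polynomial at the at most $2\ell$ atoms. In Newton's form its coefficients are divided differences, which are bounded by the derivatives of $f$.

(b) Put $N_j(y)=\int t^je^{ty-t^2/2}dG(t)$. Then $d_G=N_1/N_0$, $d_G'=N_2/N_0-d_G^2$ and $N_0\ge e^{-M|y|-M^2/2}$. Apply (a) to $N_0$, $N_1$ and $N_2$.

(c) By Bardet et al. (2018, Theorem 1.2), $\operatorname{Var}_{p_{\tilde G}}(g)\le e^{4M^2}\int(g')^2p_{\tilde G}$ for smooth $g$. Taking $g=\sqrt{p_G/p_{\tilde G}}$ gives

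$$
\frac12\int\big(\sqrt{p_G}-\sqrt{p_{\tilde G}}\big)^2\le1-\Big(\int\sqrt{p_Gp_{\tilde G}}\Big)^2\le\frac{e^{4M^2}}4\int(d_G-d_{\tilde G})^2p_G .
$$

Now apply the Cauchy–Schwarz inequality to $\int t^jd(G-\tilde G)=\int H_j\,(\sqrt{p_G}+\sqrt{p_{\tilde G}})(\sqrt{p_G}-\sqrt{p_{\tilde G}})$. ∎

A direct convexity argument shows only that $G_a$ is Hölder continuous in $a$ with exponent $1/2$. To obtain the LASSO rate we prove exponent one, including where entries collide or leave the support.

**LEMMA 3.** *For all $a,\tilde a\in[-M,M]^\ell$, we have $\Delta(G_a,G_{\tilde a})\le C\|a-\tilde a\|_2$.*

**Proof.** It suffices to move one entry from $s$ to $s+\xi$ while the set $\mathcal A$ of the other entries stays fixed. Write $G=G_a$, $\tilde G=G_{\tilde a}$, $\Delta=\Delta(G,\tilde G)$ and

$$
\Psi=R(d_a,\cdot)-r(a),\qquad\tilde\Psi=R(d_{\tilde a},\cdot)-r(\tilde a).
$$

By (4), $\Psi\le0$ on the entries of $a$ and $\Psi=0$ on the support of $G$. The same holds for $\tilde\Psi$, $\tilde a$ and $\tilde G$.

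(Step 1) Adding two instances of (3) and using Lemma 2(c) gives

$$
c\Delta^2\le\int\Psi\,d\tilde G+\int\tilde\Psi\,dG . \tag{9}
$$

By smoothness of the risk, the right side is at most $C|\xi|$. So the moments of $G_a$ up to order $2\ell-1$ are continuous in $s$.

A continuous function whose Dini derivatives are bounded by $C$ outside a finite set is $C$-Lipschitz. It therefore remains to prove $\Delta\le C|\xi|$ for $s\notin\mathcal A$ and all sufficiently small $\xi$, where the threshold on $\xi$ may depend on $a$.

(Step 2) Suppose $\Psi(s)<0$. Then $G$ is supported on $\mathcal A$, and $\Psi(s+\xi)<0$ for small $\xi$. The converse to (4) gives $\tilde G=G$.

(Step 3) Suppose $\Psi(s)=0$, and take $|\xi|<\operatorname{dist}(s,\mathcal A)$. Write $\Psi(t)=(t-s)u(t)$, where

$$u(t)=\int_0^1\Psi'(s+v(t-s))\,dv.$$

The derivatives of $u$ up to order $2\ell-1$ are bounded by $C$ on $[-M,M]$.

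For $t\in\mathcal A$ we have $\Psi(t)-\xi u(t)=\Psi(t)\big(1-\xi/(t-s)\big)\le0$. At $t=s+\xi$ the same difference is zero. Hence

$$
\int\Psi\,d\tilde G\le\xi\int u\,d\tilde G .
$$

Let $w=G(\{s\})$. Since $u$ vanishes at the other atoms of $G$, we have $\int u\,dG=w\Psi'(s)$. Differentiating the risk under the integral and using Lemma 2(b) gives $|\tilde\Psi'(s)-\Psi'(s)|\le C\Delta$. Because $\tilde\Psi\le0$ on $\mathcal A\cup\{s+\xi\}$,

$$
\int\tilde\Psi\,dG\le w\big(\tilde\Psi(s)-\tilde\Psi(s+\xi)\big)\le-\xi\int u\,dG+C|\xi|\Delta+C\xi^2 .
$$

Insert the last two displays into (9) and apply Lemma 2(a) to $u$. This gives $c\Delta^2\le C|\xi|\Delta+C\xi^2$, and so $\Delta\le C|\xi|$. ∎

**THEOREM 3.** *Under (1), assume $|x_{ij}|\le1$ and $\beta^*\in\mathcal B$. There is a constant $C_0=C_0(\ell,M)$ such that, if $\lambda\ge C_0\sqrt{n\log(2m)}$, then for every $Z^*$ and $\delta\in(0,1)$ the estimator (8) satisfies, with probability at least $1-\delta$,*

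$$
\mathcal E(\hat\theta)\le\bar r+\frac{2\lambda\|\beta^*\|_1}{n}+C\sqrt{\frac{\log(2/\delta)}n}.
$$

**Proof.** We control the difference between the objective and the loss uniformly in $\beta$, and then compare $\hat\beta$ with $\beta^*$. Write

$$
S(d_a,y_i)=(d_a(y_i)-\theta_i)^2+U_i(a)+\epsilon_i^2-1,\qquad U_i(a)=2d_a'(y_i)-2\epsilon_i(d_a(y_i)-\theta_i).
$$

We have $\mathbb EU_i(a)=0$ and $|U_i(a)|\le C(1+|\epsilon_i|)$. By Lemmas 2(b) and 3, $U_i$ is Lipschitz in $a$ with constant $K_i=Ce^{C|\epsilon_i|}$. Put $U(\beta)=\sum_iU_i(A_i(\beta))$.

(Step 1) Let $e_i$ and $e_{ik}$ be independent uniform signs. The vector contraction inequality of Maurer (2016) states that if $|g_i(\beta)-g_i(\beta')|\le\|\varphi_i(\beta)-\varphi_i(\beta')\|_2$ on a countable set, then

$$\mathbb E\sup_\beta\sum_ie_ig_i(\beta)\le\sqrt2\,\mathbb E\sup_\beta\sum_{i,k}e_{ik}\varphi_i(\beta)_k.$$

Let $V_L$ be the supremum of $U(\beta)$ over $\beta\in\mathcal B$ with $\|\beta\|_1\le L$. By continuity, a countable dense subset suffices. Symmetrize, and apply the contraction inequality conditionally on the noise with $\varphi_i=K_iA_i$. This gives

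$$
\mathbb EV_L\le2\sqrt2\,L\,\mathbb E\max_{k,j}\Big|\sum_ie_{ik}K_ix_{ij}\Big|\le CL\sqrt{\log(2m)}\ \mathbb E\Big(\sum_iK_i^2\Big)^{1/2}\le CL\sqrt{n\log(2m)} .
$$

(Step 2) Replacing $\epsilon_i$ by $\epsilon_i'$ changes $V_L$ by at most $C(1+|\epsilon_i|+|\epsilon_i'|)$. The $i$th Doob martingale increment of $V_L$ is therefore bounded by $C(1+|\epsilon_i|)$, and so is conditionally sub-Gaussian. Hence $\mathbb P(V_L>\mathbb EV_L+C\sqrt{nt})\le e^{-t}$. Both steps also apply to $-U$.

Take $L=2^j/\sqrt{\log(2m)}$ and $t=j+\log(8/\delta)$, and use a union bound over $j\ge0$ and both signs. For a given $\beta$, the smallest $j$ with $\|\beta\|_1\le L$ satisfies $2^j\le1+2\|\beta\|_1\sqrt{\log(2m)}$. Thus, for a suitable $C_0$, with probability at least $1-\delta/2$,

$$
|U(\beta)|\le\lambda\|\beta\|_1+C\sqrt{n\log(2/\delta)}\qquad\text{for all }\beta\in\mathcal B .
$$

(Step 3) On this event, the optimality of $\hat\beta$ gives

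$$
n\mathcal E(\hat\theta)\le\sum_i\big(d_{A_i^*}(y_i)-\theta_i\big)^2+2\lambda\|\beta^*\|_1+C\sqrt{n\log(2/\delta)} .
$$

The summands are independent and lie in $[0,4M^2]$. By (4), their means are at most $r(A_i^*)$. Hoeffding's inequality, with failure probability $\delta/2$, finishes the proof. ∎

By Proposition 1, the coefficient of $\bar r$ cannot be reduced. The instances in the proof of Theorem 2(ii) have $\bar r=r_\ell$, so the order $\sqrt{\log(m)/n}$ of the remainder cannot be reduced in general either.

## 5. Robust Results: General Designs

The constants so far depend on $\ell$ and on the range of the forecasts. We now remove this dependence and use the same design condition as (2), at the cost of a slower remainder. Constants in this section are absolute.

**THEOREM 4.** *Under (1), assume $\|X_j\|_2^2\le\rho$ for all $j$ and $\|\beta^*\|_1\le L$, where $L$ is known. Suppose that*

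$$\tau=\frac{L\sqrt{\rho\log(2m\ell)}}n\in(0,1].$$

*There is a randomized estimator such that, for all such $\beta^*$ and all $Z^*$,*

$$
\mathbb E\,\mathcal E(\hat\theta)\le\bar r+C\sqrt\tau\,\log(e/\tau).
$$

**Proof.** We stabilize the rules $d_a$, discretize $\beta$, and aggregate the resulting candidates.

(Step 1) Let $K=2\sqrt{\log(e/\tau)}$. Let $\bar d_a(y)$ be the projection of $d_a(y)$ onto $[y-K,y+K]$, a limited translation rule in the sense of Efron and Morris (1971). The projection cannot increase the error if $|\epsilon|\le K$. Otherwise the error is at most $2|\epsilon|$. Hence

$$R(\bar d_a,a_k)\le r(a)+Ce^{-K^2/4}\le r(a)+C\tau.$$

Let $R_v$ denote the risk at noise variance $v\in[1,2]$. Since $|\bar d_a(y)-t|\le K+|y-t|$, differentiation under the integral bounds the partial derivatives of $R_v(\bar d_a,t)$ in $t$ and $v$ by $CK^2$.

Using $\bar d_a$ as a rule for $\tilde a$ shows that $r(\tilde a)\le r(a)+C\tau+CK^2\|a-\tilde a\|_\infty$. With $\nu=\sqrt\tau$, it follows that

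$$
R_{1+\nu}(\bar d_{\tilde a},a_k)\le r(a)+CK^2\big(\nu+\|a-\tilde a\|_\infty\big). \tag{10}
$$

(Step 2) We use Maurey's sampling argument (Pisier 1981). Put $s=\lfloor L^2\rho/(n\tau)\rfloor$. Let $\mathcal N$ consist of all averages of $s$ vectors in $\mathbb R^{m\ell}$, each of which is zero or $\pm L$ times a coordinate vector. If $s=0$, let $\mathcal N=\{0\}$. Then $\log|\mathcal N|\le s\log(2m\ell+1)\le2n\tau$.

Averaging $s$ independent such vectors with mean $\beta^*$ shows that some $\tilde\beta\in\mathcal N$ satisfies

$$
\frac1n\sum_i\|A_i(\tilde\beta)-A_i^*\|_2^2\le\frac{L^2\rho}{n\max\{s,1\}}\le2\tau . \tag{11}
$$

For $s=0$, this follows directly from the triangle inequality.

(Step 3) We split the noise as in Nemirovski (2000). Draw $g\sim N(0,I_n)$ and set $y'=y+\sqrt\nu\,g$ and $y''=y-g/\sqrt\nu$. These vectors are independent with mean $\theta$, and their coordinate variances are $1+\nu$ and $1+1/\nu$. Form the candidates $\mu_\beta=(\bar d_{A_i(\beta)}(y_i'))_{i\le n}$ for $\beta\in\mathcal N$.

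We use the following result of Leung and Barron (2006) and Dalalyan and Tsybakov (2008). Let $Y\sim N(\theta,vI_n)$ and let $\mu_1,\dots,\mu_N$ be fixed vectors. Their average with weights proportional to $\exp(-\|Y-\mu_j\|_2^2/(4v))$ has expected squared error at most $\min_j\|\mu_j-\theta\|_2^2+4v\log N$.

Apply this to $y''$, conditionally on $y'$, and call the average $\hat\theta$. By (10) and (11),

$$
\mathbb E\,\mathcal E(\hat\theta)\le\frac1n\mathbb E\|\mu_{\tilde\beta}-\theta\|_2^2+8\tau(1+1/\nu)\le\bar r+CK^2\sqrt\tau . \qquad ∎
$$

Proposition 1 and Theorem 4 give the correct form of the consistency claim in Baardman et al. (2017). When $\tau\to0$, the expected error can tend to zero uniformly over assignments if and only if $\bar r\to0$.

Wide separation is one way to achieve this. If the distinct entries of $a$ are at least $g$ apart, rounding to the nearest entry shows that $r(a)\le4\,\mathbb E[\epsilon^2\mathbf 1\{|\epsilon|\ge g/2\}]$.

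## 6. Conclusion

With Gaussian noise of known variance, the worst-case in-sample error of clusterwise regression has a floor determined by a scalar minimax problem. For a fixed number of clusters, bounded features and coefficients of bounded 1-norm, the largest such floor is attained in polynomial time. In the regime of Theorem 2(ii), the remainder is also of optimal order.

The constants in Theorems 1–3 depend on $\ell$ and on $B$ or $M$, and we have not optimized them. We do not know whether the rate of Theorem 3 can be attained in polynomial time. Like the theorem they replace, all our results concern the expected sales of past products and do not bound the error for a new product.

## References

Baardman, L., I. Levin, G. Perakis, D. Singhvi. 2017. Leveraging comparables for new product sales forecasting. SSRN 3086237. Theorem numbers refer to the version presenting the cluster-while-estimate algorithm.

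Bardet, J.-B., N. Gozlan, F. Malrieu, P.-A. Zitt. 2018. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* 24. arXiv:1507.02389.

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Cao, Y., H. Qi, H. Wang. 2027. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Cesa-Bianchi, N., G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Chen, Y., X. Yi, C. Caramanis. 2014. A convex formulation for mixed regression with two components: minimax optimal rates. arXiv:1312.7006.

Dalalyan, A., A. Tsybakov. 2008. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* 72.

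Donoho, D., R. Liu, B. MacGibbon. 1990. Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.

Efron, B., C. Morris. 1971. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* 66.

Gao, C., A. van der Vaart, H. Zhou. 2020. A general framework for Bayes structured linear models. *Ann. Statist.* 48.

Ghosh, A., A. Mazumdar, S. Pal, R. Sen. 2022. On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166.

Ghosh, S., N. Ignatiadis, F. Koehler, A. Lee. 2025. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Jiang, W., C.-H. Zhang. 2009. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Leung, G., A. Barron. 2006. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.

Lindsay, B. 1989. Moment matrices: applications in mixtures. *Ann. Statist.* 17.

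Maurer, A. 2016. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

Meynet, C. 2013. An $\ell_1$-oracle inequality for the Lasso in finite mixture Gaussian regression models. *ESAIM Probab. Stat.* 17.

Montiel Olea, J. L., E. Zubova. 2026. Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent. arXiv:2607.05350.

Nemirovski, A. 2000. Topics in non-parametric statistics. *Lecture Notes in Math.* 1738. Springer.

Nguyen, T. T., H. Nguyen, F. Chamroukhi, G. McLachlan. 2020. An $l_1$-oracle inequality for the Lasso in mixture-of-experts regression models. arXiv:2009.10622.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Robbins, H. 1951. Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symposium*.

Städler, N., P. Bühlmann, S. van de Geer. 2010. $\ell_1$-penalization for mixture regression models. *TEST* 19.

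Stein, C. 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Vidal, R., Y. Ma, S. Sastry. 2005. Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.* 27.

Wu, Y., P. Yang. 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Xie, X., S. Kou, L. Brown. 2012. SURE estimates for a heteroscedastic hierarchical model. *J. Amer. Statist. Assoc.* 107.
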